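\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, url}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\qrob}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\nm}{{\sf N}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lest}{\leq_{\mathrm{st}}}

\title{The price of combining confidence: \\ one bit for symmetry, up to two for associativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Confidence can be represented by valid belief functions. Validity survives marginalization but not Dempster's rule of combination, and this paper asks whether another rule can take its place. Call a rule valid if it turns every pair of independent valid belief functions into a valid one. Suppose such a rule is used to pool independent, identically distributed studies, each with Kullback--Leibler information $K<\infty$ against a false parameter value. I prove that, if the rule is commutative or associative, then the plausibility of that value decays at an exponential rate of at most $\max(K-\log 2,0)$, and does not tend to zero at all when $K<\log 2$. No continuity, monotonicity or consonance is assumed. The constants are sharp when the rule may be tuned to the alternative and the studies may randomize. Commutativity costs exactly one bit per study. Associativity costs between one and two bits, and the cost tends to two bits when $K\to\infty$ and the log-likelihood ratio concentrates around $K$. Finally, every nondegenerate valid rule that is associative, monotone and pointwise has the same rate as a product of e-values with null mean at most one half.
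\end{abstract}

\section{Introduction}
\label{S:intro}

A nested family of confidence regions determines a belief function, and the coverage property of the regions translates into a calibration property called \emph{validity}. \citet{martin2017} develops this correspondence, building on \citet{balch2012} and on the inferential model (IM) framework of \citet{imbasics}. He argues that belief is the right mathematical form for confidence, because confidence is preserved by the operations on belief functions and is not preserved by integration; see also \citet{bmf2019}. The operation he verifies is marginalization. But the theory of \citet{dempster1967} and \citet{shafer1976} has a second basic operation, the combination of independent bodies of evidence. Combination is what allows belief to be accumulated, and its commutativity and associativity are among the axioms that make local computation possible \citep{shenoy1990}. If confidence is valid belief, then one would like a way of combining valid beliefs.

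Dempster's rule does not provide one. Before normalization it multiplies the plausibilities of each parameter value, and the product of two independent uniform variables is at most $\alpha$ with probability $\alpha\{1+\log(1/\alpha)\}>\alpha$. Normalization is no cure, since the two sources need not conflict. The question is whether some other rule preserves validity and still lets evidence accumulate.

To make this quantitative, suppose that $n$ independent studies of the same design are pooled, one at a time, by a rule that preserves validity for all independent valid inputs. Let $K<\infty$ be the Kullback--Leibler information that one study carries against a false value $\theta$. With access to all the data, the plausibility of $\theta$ can be driven to zero like $e^{-nK}$, and no faster \citep{bahadur1971}. Writing $x^+=\max(x,0)$, I show that the best exponential rate available to a combination rule is as follows.
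\begin{center}
\begin{tabular}{ll}
\hline
Requirement, besides validity & Best rate \\
\hline
none & $K$ \\
commutative & $(K-\log 2)^+$ \\
associative & between $(K-\log 4)^+$ and $(K-\log 2)^+$ \\
\hline
\end{tabular}
\end{center}
The rules that achieve these rates are tuned to the alternative, and the studies may use an auxiliary randomizer. Both ends of the last row are sharp. The loss approaches $\log 2$ for studies of rare events, and tends to $\log 4$ when each study is a large independent and identically distributed (iid) sample.

The most important consequence concerns weak evidence. If $K<\log 2$, then no valid rule that is commutative or associative is even consistent. For a normal mean, this says that a false value within $1.177$ single-study standard errors of the truth does not have its plausibility driven to zero, however many studies are pooled. The negative results apply to arbitrary measurable rules. The belief functions need not be consonant, and they may be accompanied by any additional information.

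There is a large literature on either side of this question. Calibrated belief functions are reviewed by \citet{denoeux2018} and \citet{martin2025}, and \citet{cella2026} develops fusion methods for possibility contours that retain validity. The axiomatic study of Dempster's rule \citep[e.g.,][]{wilson1993} does not involve sampling properties. On the frequentist side, \citet{littell1971} and \citet{singh2005} study efficient combination of p-values and of confidence distributions, by formulas that depend on the number of studies. \citet{brannath2002} use the fact that two-argument combination tests can be applied recursively without losing validity. E-values combine by multiplication \citep{vovk2021, shafer2021, grunwald2024}, but they satisfy a stronger requirement than validity, and I use them in the constructions below. To my knowledge, none of this work gives a bound that applies to every validity-preserving rule. The closest mathematical precedent that I know is the factor two in the theory of convolution tails \citep{chover1973, foss2007}, which is discussed in Section~\ref{SS:connections}.

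Section~\ref{S:calculus} formulates the problem and Section~\ref{S:construct} constructs the rules. Section~\ref{S:price} proves the matching impossibility results and a complete-class theorem. Remarks and examples follow in Sections~\ref{S:remarks} and~\ref{S:examples}.

\section{What would a calculus of confidence be?}
\label{S:calculus}

\subsection{Valid summaries and valid rules}
\label{SS:rules}

Let $\Theta$ be a parameter space with at least two points, and let $\SS$ be a measurable space of \emph{summaries}. Each $s\in\SS$ carries a plausibility function $\pl_s:2^\Theta\to[0,1]$ that is monotone under inclusion, and $s\mapsto\pl_s(\{\theta\})$ is measurable for each $\theta$. The space contains a vacuous summary $s_0$, which gives every singleton plausibility one. A summary may be just a belief function, or it may contain more.

Given an experiment $Y\sim\prob_{Y|\theta}$, a data-dependent summary $b(Y)$ is \emph{valid} if
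\begin{equation}
\label{eq:valid}
\prob_{Y|\theta}\{\pl_{b(Y)}(\{\theta\})\leq\alpha\}\leq\alpha,\quad\forall\;\theta\in\Theta,\quad\forall\;\alpha\in(0,1).
\end{equation}
By monotonicity, this is equivalent to the same bound for every assertion containing $\theta$, which is the definition in \citet{martin2017}.

A \emph{rule} is a measurable map $\otimes:\SS\times\SS\to\SS$. It is \emph{valid} if $b_1(Y_1)\otimes b_2(Y_2)$ is valid whenever $b_1(Y_1)$ and $b_2(Y_2)$ are valid summaries of independent experiments indexed by $\Theta$. Like Dempster's rule, it sees only the two summaries, and it must work whatever experiments produced them.

The simplest rules are \emph{pointwise}. Here $\SS$ consists of the contours $\pi:\Theta\to[0,1]$, with $\pl_\pi(A)=\sup_{\vartheta\in A}\pi(\vartheta)$, and
\[ (\pi\otimes\pi')(\vartheta)=T\{\pi(\vartheta),\pi'(\vartheta)\},\quad\vartheta\in\Theta, \]
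for a Borel function $T:[0,1]^2\to[0,1]$. Call a $[0,1]$-valued random variable a \emph{p-variable} if it is stochastically no smaller than uniform. The rule is valid exactly when $T$ maps independent p-variables to a p-variable. It is \emph{monotone} if $T$ is nondecreasing in each argument.

A contour with supremum less than one corresponds to a belief function with mass on the empty set, as in \citet{smets1994}. Nothing below depends on allowing this. Indeed, all my results concern one parameter value $\theta$. A rule on normalized belief functions is obtained by returning the contour that equals $T(\pl_s(\{\theta\}),\pl_{s'}(\{\theta\}))$ at $\theta$ and one elsewhere. It inherits validity, commutativity and associativity from $T$, and it gives $\theta$ the same plausibility.

\subsection{What a rule should achieve}
\label{SS:rate}

Fix $\theta\in\Theta$, to be thought of as false. Write $\prob=\prob_{Y|\theta}$, and let $\qrob\ll\prob$ be the actual distribution of $Y$. Put
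\[ \Lambda=\log\frac{d\qrob}{d\prob}(Y)\quad\text{and}\quad K=\E_\qrob\Lambda. \]
Throughout, $K<\infty$, so that $\Lambda$ is $\qrob$-integrable. Logarithms are natural, and one bit is $\log2$. A \emph{source} is a valid summary $X=b(Y)$. I allow $Y$ to be augmented by an independent randomizer, which does not change $\Lambda$. A p-variable $p(Y)$ under $\prob$ defines a source for pointwise rules, namely the contour equal to $p(Y)$ at $\theta$ and to one elsewhere.

Let $(X_i,\Lambda_i)$, $i\geq1$, be iid copies of $(X,\Lambda)$, and keep the symbols $\prob$ and $\qrob$ for the product laws. The combined summaries are
\[ G_1=X_1,\qquad G_{n+1}=G_n\otimes X_{n+1}. \]
The evidence against $\theta$ in a summary $s$ is measured by its \emph{level},
\[ \ell(s)=-\log\pl_s(\{\theta\})\in[0,\infty]. \]
The rule is \emph{consistent} for the source if $\ell(G_n)\to\infty$ in $\qrob$-probability. Its \emph{rate} is the supremum of those $r\geq0$ for which $\qrob\{\ell(G_n)\geq rn\}\to1$. For a valid rule, $G_n$ is valid, so
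\[ \qrob\{\ell(G_n)\geq t\}\leq\qrob(\Lambda_1+\cdots+\Lambda_n>a)+e^{a-t} \]
for all $a$ and all $t\geq0$. Hence the rate is at most $K$.

It is convenient to express validity in terms of measures. Call a measure $\nu$ on $\SS$ \emph{subvalid} if
\[ \nu\{\ell\geq t\}\leq e^{-t},\quad\forall\;t\geq0. \]
In particular, $\nu(\SS)\leq1$. The law $\mu$ of a source under $\prob$ is subvalid, and so is any measure dominated by a subvalid one. Write $\nu\otimes\nu'$ for the image of the product measure under the rule. I will often use the inequality $\E_\prob F\geq\E_\qrob(Fe^{-\Lambda})$, which holds for $F\geq0$, and its analogue for several observations.

\begin{lem}
\label{lem:basic}
Let $\otimes$ be a valid rule and let $0<\lambda<1$.
\begin{itemize}
\item[\rm(a)] If $\nu$ and $\nu'$ are subvalid, then so is $\nu\otimes\nu'$.
\item[\rm(b)] $\ell(s\otimes s')\leq\ell(s)+\ell(s')$ for all $s,s'\in\SS$.
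\item[\rm(c)] If $\nu$ is subvalid, then $\int e^{\lambda\ell}\,d\nu\leq(1-\lambda)^{-1}$. Every source satisfies $\E_\qrob\{\lambda\ell(X)-\Lambda\}^+\leq(1-\lambda)^{-1}$, so $\E_\qrob\ell(X)<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), consider the experiment with sample space $\SS$ whose law is $\nu+\{1-\nu(\SS)\}\delta_{s_0}$ at $\theta$ and $\delta_{s_0}$ at every other parameter value. The identity map is a valid summary. Do the same for $\nu'$. The law of the combination at $\theta$ is subvalid and dominates $\nu\otimes\nu'$. For (b), apply (a) to $e^{-\ell(s)}\delta_s$ and $e^{-\ell(s')}\delta_{s'}$. For (c),
\[ \int e^{\lambda\ell}\,d\nu\leq1+\int_0^\infty\lambda e^{\lambda t}e^{-t}\,dt=(1-\lambda)^{-1}, \]
and $\E_\qrob\{\lambda\ell(X)-\Lambda\}^+\leq\E_\qrob e^{\lambda\ell(X)-\Lambda}\leq\E_\prob e^{\lambda\ell(X)}$.
\end{proof}

Part (b) says that a valid rule never assigns a singleton less plausibility than the unnormalized Dempster rule does.

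\section{Constructing valid rules}
\label{S:construct}

Associative rules can be obtained by adding scores on a suitable scale, as in \citet{aczel1966}. The following lemma identifies scales for which the result is valid. Write $\lest$ for stochastic order, and use a prime for an independent copy.

\begin{lem}
\label{lem:additive}
Let $\xi$ be a random variable in $[-\infty,\infty)$, unbounded above, such that
\begin{equation}
\label{eq:self}
\xi+\xi'\lest\xi\quad\text{and}\quad\E e^\xi\leq1.
\end{equation}
Let $\sigma=\sigma(Y)$ be a $\qrob$-integrable statistic with $\sigma\lest\xi$ under $\prob$. For every $\eta>0$, there is a valid, monotone, commutative and associative pointwise rule, and a source, with rate at least $\E_\qrob\sigma-\eta$.
\end{lem}

\begin{proof}
Let $N$ be an independent exponential variable with mean $\eta$, and put $\zeta=\xi-N$. Then $\zeta+\zeta'\leq\xi+\xi'-N\lest\zeta$. Let $F(t)=\Pr(\zeta\geq t)$ for $t\in[-\infty,\infty]$. Since $\xi$ is unbounded above, $\zeta$ has a positive density on $\RR$. Thus $F$ is a decreasing bijection from $\RR$ onto $(0,F_0)$, where $F_0=\Pr(\xi>-\infty)$. Also, $F(t)\leq e^{-t}$.

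Let $\Gamma$ be the inverse of $F$ on $(0,F_0)$, extended by $\Gamma(0)=\infty$ and $\Gamma(p)=-\infty$ for $p\geq F_0$. With the convention $\infty-\infty=\infty$, define
\begin{equation}
\label{eq:additive}
T(p,q)=F\{\Gamma(p)+\Gamma(q)\}.
\end{equation}
This is commutative and monotone. It is associative because $\Gamma\{F(t)\}=t$ for all $t\in[-\infty,\infty]$.

If $p$ is a p-variable, then $\Gamma(p)\lest\zeta$. Conversely, if $W\lest\zeta$, then $F(W)$ is a p-variable: the probability that $F(W)\leq\alpha$ is at most $F\{\Gamma(\alpha)\}=\alpha$ when $\alpha<F_0$, and at most $F_0$ when $F_0\leq\alpha<1$. Since $\zeta+\zeta'\lest\zeta$, it follows that $T$ is valid. It also follows that $F(\sigma-N)$ is a p-variable under $\prob$, where $N$ is now the randomizer. For this source,
\[ \ell(G_n)=-\log F\Bigl\{\sum_{i=1}^n(\sigma_i-N_i)\Bigr\}\geq\sum_{i=1}^n(\sigma_i-N_i), \]
and the law of large numbers completes the proof.
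\end{proof}

I call rules of the form \eqref{eq:additive} \emph{additive}.

\begin{thm}
\label{thm:construct}
Let $\eta>0$. In each case below there is a valid, monotone pointwise rule, and a source, with the stated properties.
\begin{itemize}
\item[\rm(a)] For every $(\prob,\qrob)$: the rate is $K$.
\item[\rm(b)] For every $(\prob,\qrob)$: the rule is commutative and the rate is at least $K-\log2$.
\item[\rm(c)] For every $(\prob,\qrob)$: the rule is commutative and associative, and the rate is at least $K-\log4-\eta$.
\item[\rm(d)] For every $K>\log2$, and some pair of Bernoulli laws with divergence $K$: the rule is commutative and associative, and the rate is at least $K-\log2-\eta$.
\end{itemize}
\end{thm}

\begin{proof}
Let $p(Y)$ be the randomized likelihood ratio p-value. It is uniform under $\prob$, and $e^\Lambda=f\{p(Y)\}$ almost surely, where $f$ is the upper quantile function of $e^\Lambda$ under $\prob$. The function $f$ is nonincreasing with $\int_0^1f=1$. Set $f(0)=\infty$ and $f(1)=0$, and interpret $x/0$ as $\infty$. If $p$ and $q$ are independent p-variables, then
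\[ \Pr\{p/f(q)\leq\alpha\}\leq\alpha\,\E f(q)\leq\alpha. \]
Therefore both
\begin{equation}
\label{eq:rules}
T_1(p,q)=\min\Bigl\{1,\frac{p}{f(q)}\Bigr\}\quad\text{and}\quad T_2(p,q)=\min\Bigl\{1,\frac{2p}{f(q)},\frac{2q}{f(p)}\Bigr\}
\end{equation}
are valid, the second by the union bound. For the source $p(Y)$, the increment $\ell(G_{n+1})-\ell(G_n)$ is at least $\Lambda_{n+1}$ under $T_1$, and at least $\Lambda_{n+1}-\log2$ under $T_2$. This proves (a) and (b).

For (c), if $K\leq\log4$ then $T=\max$ will do, so assume $K>\log4$. Let $\sigma=\Lambda-\log4$, and let $\nu_0$ be the restriction to $\RR$ of its law under $\prob$. Then $\int e^t\,\nu_0(dt)=1/4$. With $C_k$ the Catalan numbers, put
\[ \nu=\sum_{n\geq1}C_{n-1}\,\nu_0^{*n},\quad\text{so that}\quad\nu=\nu_0+\nu*\nu\quad\text{and}\quad\int e^t\,\nu(dt)=\sum_{n\geq1}C_{n-1}4^{-n}=\tfrac12. \]
Define $\xi$ by $\Pr(\xi\geq t)=\min\{1,\nu[t,\infty)\}$ for real $t$, with any remaining mass at $-\infty$. The law of $\xi$ on $\RR$ is dominated by $\nu$. Hence $\E e^\xi\leq1/2$ and
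\[ \Pr(\xi+\xi'\geq t)\leq\min\{1,(\nu*\nu)[t,\infty)\}\leq\Pr(\xi\geq t). \]
Since $\nu_0\leq\nu$, we have $\sigma\lest\xi$. Since $\E_\qrob\sigma>0$, the measure $\nu_0$ charges $(0,\infty)$, so $\xi$ is unbounded above. Now apply Lemma~\ref{lem:additive}.

For (d), let $h(y)=e^{-y}(1+y)^{-2}$, and let $V_1$ satisfy $\Pr(V_1>y)=h(y)$ for $y\geq0$. Then $\E e^{V_1}=2$. For $0\leq y\leq z/2$, we have $h(z-y)\leq4e^yh(z)$ and $h(z/2)^2\leq h(z)$. Therefore
\[ \Pr(V_1+V_1'>z)\leq2\,\E\{h(z-V_1);\,V_1\leq z/2\}+h(z/2)^2\leq17h(z). \]
Let $V$ equal $V_1$ with probability $\delta$ and zero otherwise, and put $d=\log(2+17\delta)$. For $y\geq0$,
\[ \Pr(V+V'>y+d)\leq(2\delta+17\delta^2)\,h(y+d)\leq\delta h(y)=\Pr(V>y). \]
So $V+V'-d\lest V$. As $\E e^V=1+\delta$, the variable $\xi=V-d$ satisfies \eqref{eq:self}.

For large $y$, let $Y$ be Bernoulli with success probability $q=\delta h(y)$ under $\prob$, and with success probability $\beta\in(q,1)$ under $\qrob$. Choose $\beta$ to make the divergence equal to $K$, that is,
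\[ K=\beta\log(1/q)-(1-\beta)\log(1-q)+\beta\log\beta+(1-\beta)\log(1-\beta). \]
As $y\to\infty$, we have $\log(1/q)\sim y$. This forces $\beta\to0$, and then $\beta y\to K$. The statistic $\sigma=yY-d$ satisfies $\sigma\lest\xi$ under $\prob$, and $\E_\qrob\sigma=\beta y-d$. Take $\delta$ small and $y$ large, and apply Lemma~\ref{lem:additive} with $\eta/2$.
\end{proof}

\section{The price of combination}
\label{S:price}

\subsection{Sharing the error budget}

The factors 2 and 4 in Section~\ref{S:construct} could be artifacts of the constructions. To see why they are not, note that a valid input may usually report a single study and occasionally report the pooled result of many. Ordinary and very large levels draw on almost separate parts of the bound \eqref{eq:valid}, so the input can use nearly all of both parts. When two such inputs are combined, the pooled result may arrive in either argument, and the rule must pay for both cases. This doubling can be repeated at every step.

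To make this precise, fix $\eps\in(0,1/3)$ and $c>0$, and put $c'=c+\log(1/\eps)$. Define weights on $\SS$ by
\[ u(s)=\begin{cases}1-2\eps&\text{if }\ell(s)\leq c,\\ \eps&\text{otherwise,}\end{cases}\qquad v(s)=\begin{cases}1-2\eps&\text{if }\ell(s)\geq c',\\ \eps&\text{otherwise.}\end{cases} \]
Call $s$ \emph{high} if $\ell(s)\geq c'$, and \emph{low} otherwise. Write $u\nu$ for the measure with density $u$ with respect to $\nu$, and similarly for $v$.

\begin{lem}
\label{lem:glue}
If $\nu$ and $\nu'$ are subvalid, then so is $u\nu+v\nu'$.
\end{lem}

\begin{proof}
For $t\leq c$, we have $(u\nu)\{\ell\geq t\}\leq(1-2\eps)e^{-t}$ and $(v\nu')\{\ell\geq t\}\leq\eps e^{-t}+e^{-c'}\leq2\eps e^{-t}$. For $t>c$, the two terms are at most $\eps e^{-t}$ and $(1-2\eps)e^{-t}$, respectively.
\end{proof}

Now consider the Markov chain in which each new source enters on a random side:
\begin{equation}
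\label{eq:chain}
H_i=H_{i-1}\otimes X_i\quad\text{or}\quad H_i=X_i\otimes H_{i-1},
\end{equation}
according to independent fair coin tosses.

\begin{lem}
\label{lem:double}
Let $\otimes$ be any valid rule, and start \eqref{eq:chain} at $H_0=s$, where $\ell(s)<\infty$. For all $m\geq1$ and $t\geq0$,
\[ \E_\qrob\Bigl\{\prod_{i=1}^m2\,u(X_i)\,v(H_i)\,e^{-\Lambda_i};\;\ell(H_m)\geq t\Bigr\}\leq\eps^{-1}e^{\ell(s)-t}. \]
\end{lem}

\begin{proof}
Define measures
\[ \kappa_0=v(s)e^{-\ell(s)}\delta_s,\qquad\kappa_{i+1}=v\,\{\kappa_i\otimes(u\mu)+(u\mu)\otimes\kappa_i\}. \]
I claim that $\nu_i=u\mu+\kappa_i$ is subvalid for all $i$. For $i=0$ this is Lemma~\ref{lem:glue}. The induction step follows from Lemmas~\ref{lem:basic}(a) and~\ref{lem:glue}, because $\nu_{i+1}\leq u\mu+v(\nu_i\otimes\nu_i)$. Unwinding the recursion gives
\[ e^{-t}\geq\kappa_m\{\ell\geq t\}=v(s)e^{-\ell(s)}\,\E_\prob\Bigl\{\prod_{i=1}^m2\,u(X_i)\,v(H_i);\;\ell(H_m)\geq t\Bigr\}. \]
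Use $v(s)\geq\eps$ and change measure to $\qrob$.
\end{proof}

\subsection{One bit}

\begin{thm}
\label{thm:one}
Let $\otimes$ be a valid rule that is commutative or associative, and take any source.
\begin{itemize}
\item[\rm(a)] For every $r>(K-\log2)^+$, $\qrob\{\ell(G_n)\geq rn\}\to0$. In particular, the rate is at most $(K-\log2)^+$.
\item[\rm(b)] If $K<\log2$, then the rule is not consistent.
\item[\rm(c)] If $K<\log2$ and $\E_\qrob\Lambda^2<\infty$, then
\[ \lim_{\alpha\downarrow0}\;\sup_n\;\qrob\{\pl_{G_n}(\{\theta\})\leq\alpha\}=0. \]
\end{itemize}
\end{thm}

\begin{proof}
Run the chain \eqref{eq:chain} from $H_1=X_1$. If the rule is commutative, then $H_n=G_n$. If it is associative, then $H_n$ is the product of $X_1,\ldots,X_n$ in an order determined by the coins alone, so it has the same law as $G_n$. It therefore suffices to prove the claims for $H_n$.

Define the iid variables
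\[ Z_i=\log\{2(1-2\eps)u(X_i)\}-\Lambda_i. \]
Their $\qrob$-mean tends to $\log2-K$ on letting $c\to\infty$ and then $\eps\to0$. Whenever $H_i$ is high, the $i$th factor in Lemma~\ref{lem:double} equals $e^{Z_i}$.

(a) Put $R=(K-\log2)^+$ and fix $\eta>0$. Choose $\eps$ and $c$ so that $\E_\qrob Z_1\geq-R-\eta$. Let $A_n$ be the event that $\ell(X_1)\leq n\eta$ and
\[ \sum_{i=j+1}^nZ_i\geq-n(R+2\eta)\quad\text{for all }1\leq j<n. \]
The strong law gives $\max_{j\leq n}|\sum_{i\leq j}(Z_i-\E_\qrob Z_1)|=o(n)$ almost surely, so $\qrob(A_n)\to1$.

Take $n\geq2$ with $n\eta\geq c'$, and put $t=n(R+4\eta)$. Suppose $A_n$ occurs and $\ell(H_n)\geq t$. Let $j$ be the last time before $n$ at which the chain is low, or $j=1$ if there is no such time. Then $\ell(H_j)\leq n\eta$, and $H_{j+1},\ldots,H_n$ are all high. For each possible value of $j$, apply Lemma~\ref{lem:double} conditionally on the past up to time $j$. Summing over $j$,
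\[ \qrob\{A_n,\ \ell(H_n)\geq t\}\leq n\,\eps^{-1}e^{n\eta-t}e^{n(R+2\eta)}=n\,\eps^{-1}e^{-n\eta}\to0. \]
As $\eta$ is arbitrary, (a) follows.

(b) Choose $\eps$ and $c$ so that $\E_\qrob Z_1>0$. Apply Lemma~\ref{lem:double} with $t=0$, conditionally on $X_1$. Jensen's inequality then gives, for every $n$,
\[ \sum_{i=2}^n\bigl\{\log2+\E_\qrob\log u(X)+\E_\qrob\log v(H_i)-K\bigr\}\leq\E_\qrob\ell(X)+\log(1/\eps). \]
The right-hand side is finite by Lemma~\ref{lem:basic}(c). If the rule were consistent, then $\E_\qrob\log v(H_i)\to\log(1-2\eps)$, and the summands would converge to $\E_\qrob Z_1>0$. This is a contradiction.

(c) Keep the same $\eps$ and $c$, and write $\E_\qrob Z_1=2\eta$. By Lemma~\ref{lem:double} with $t=0$, the probability that the $m$ states following a given state of level at most $x$ are all high is at most
\[ q_m(x)=\qrob(Z_1+\cdots+Z_m\leq m\eta)+\eps^{-1}e^{x-m\eta}. \]
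The theorem of \citet{hsu1947} states that $\sum_m\Pr(|\bar Z_m-\E Z_1|\geq\eta)<\infty$ for averages $\bar Z_m$ of iid variables with finite variance. Hence $\sum_mq_m(x)<\infty$ for each $x$.

Fix $M$. If $n\leq M$, or if one of $H_{n-M},\ldots,H_n$ is low, then Lemma~\ref{lem:basic}(b) bounds $\ell(H_n)$ by $c'$ plus the levels of the last $\min(M,n)$ sources. Otherwise, either the chain was last low at time $n-m$ for some $m>M$, or it has never been low. Therefore
\[ \sup_n\qrob\{\ell(H_n)>t\}\leq\qrob\Bigl\{c'+\sum_{i=1}^M\ell(X_i)>t\Bigr\}+\sum_{m>M}q_m(c')+\E_\qrob\min\{1,q_M(\ell(X_1))\}. \]
Let $t\to\infty$ and then $M\to\infty$.
\end{proof}

Together with Theorem~\ref{thm:construct}(b), this shows that the best rate of a valid commutative rule is exactly $(K-\log2)^+$, for every $(\prob,\qrob)$. By Theorem~\ref{thm:construct}(d), no smaller bound in terms of $K$ holds for associative rules either.

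\subsection{Two bits}

The preceding proof used only those bracketings of a product that add one source at a time, of which there are about $2^n$. An associative rule must give the same answer for all bracketings, of which there are about $4^n$. All of them can be used when the levels of single sources are well separated from the levels of their products.

\begin{thm}
\label{thm:two}
Let $(\prob_j,\qrob_j)$ be a sequence of pairs with log-likelihood ratios $\Lambda^{(j)}$ and divergences $K_j$, such that
\[ K_j\to\infty\quad\text{and}\quad\E_{\qrob_j}|\Lambda^{(j)}-K_j|=o(K_j). \]
Let $r_j^\star$ be the supremum of the rates over all valid associative rules and all sources. Then
\[ r_j^\star=K_j-\log4+o(1). \]
\end{thm}

By the $L^1$ law of large numbers, the hypothesis holds when the $j$th study consists of $j$ iid observations, each with the same finite, positive divergence.

\begin{proof}
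The lower bound is Theorem~\ref{thm:construct}(c). For the upper bound, drop the index $j$, assume $K\geq4$, and take a valid associative rule and a source with rate $r\geq K-\log4$.

For an interval $I$ of indices, let $G_I$ be the ordered product of the $X_i$, $i\in I$. It has the same law as $G_{|I|}$. By Lemma~\ref{lem:basic}, the variables $\ell(G_I)$ form a nonnegative, integrable, subadditive process driven by an iid sequence. For such a process, the theorem of \citet{kingman1968} states that $\ell(G_n)/n$ converges almost surely to $\inf_k\E_\qrob\ell(G_k)/k$. This limit must be $r$, so
\begin{equation}
\label{eq:kingman}
\E_\qrob\ell(G_k)\geq kr,\quad\forall\;k\geq1.
\end{equation}

\emph{Step 1: an inequality over all bracketings.} Identify bracketings with ordered binary trees. Assign the measure $m_B=u\mu$ to the tree with one leaf, and the measure $m_B=v(m_{B'}\otimes m_{B''})$ to the tree with left and right subtrees $B'$ and $B''$. The sum $\nu_k$ of $m_B$ over the trees of height at most $k$ satisfies
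\[ \nu_0=u\mu,\qquad\nu_{k+1}=u\mu+v(\nu_k\otimes\nu_k). \]
By Lemmas~\ref{lem:basic}(a) and~\ref{lem:glue}, every $\nu_k$ is subvalid.

A tree $B$ with $n$ leaves has $n-1$ internal nodes, each corresponding to an interval $I$ with $|I|\geq2$. By associativity, $m_B$ is the $\prob$-law of $G_n$ weighted by
\[ W_B=\prod_{i=1}^nu(X_i)\prod_{I\in B}v(G_I). \]
Lemma~\ref{lem:basic}(c) therefore gives, for $0<\lambda<1$,
\begin{equation}
\label{eq:kraft}
\sum_B\E_\prob\{W_B\,e^{\lambda\ell(G_n)}\}\leq(1-\lambda)^{-1},
\end{equation}
where the sum is over the $C_{n-1}$ trees with $n$ leaves.

Put $a=\qrob\{\ell(X)>c\}$ and $b=\sup_{k\geq2}\qrob\{\ell(G_k)<c'\}$. Then
\[ \E_\qrob\log W_B\geq2n\log(1-2\eps)-n(a+b)\log(1/\eps). \]
By change of measure, Jensen's inequality and \eqref{eq:kingman}, each term in \eqref{eq:kraft} is at least $\exp(\E_\qrob\log W_B+\lambda nr-nK)$. Since $n^{-1}\log C_{n-1}\to\log4$, letting $n\to\infty$ and then $\lambda\to1$ yields
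\begin{equation}
\label{eq:two}
r\leq K-\log4-2\log(1-2\eps)+(a+b)\log(1/\eps).
\end{equation}

\emph{Step 2: separating the levels.} Let $\Delta=\E_\qrob\{\ell(X)-K\}^+$. We have
\[ \lambda\{\ell(X)-K\}\leq|\Lambda-K|+(1-\lambda)K+\{\lambda\ell(X)-\Lambda\}^+. \]
Taking $\lambda=1-K^{-1/2}\geq1/2$ in Lemma~\ref{lem:basic}(c) gives $\Delta\leq2\E_\qrob|\Lambda-K|+4K^{1/2}$. By subadditivity, $\E_\qrob\{\ell(G_k)-kK\}^+\leq k\Delta$. By \eqref{eq:kingman}, $\E_\qrob\{\ell(G_k)-kK\}\geq-k\log4$. Since $|x|=2x^+-x$, it follows that
\[ \E_\qrob|\ell(G_k)-kK|\leq kD,\quad\text{where}\quad D=4\E_\qrob|\Lambda-K|+8K^{1/2}+\log4. \]
Here $D=o(K)$, and $D$ does not depend on the rule or the source.

Fix $\eps$ and take $c=5K/4$. For large $j$ we have $c'\leq3K/2$. Markov's inequality then gives $a\leq4D/K$ and
\[ b\leq\sup_{k\geq2}\frac{kD}{(k-3/2)K}=\frac{4D}{K}. \]
Substituting in \eqref{eq:two}, $\limsup_j(r_j^\star-K_j)\leq-\log4-2\log(1-2\eps)$. Finally, let $\eps\to0$.
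\end{proof}

\subsection{A complete-class theorem}

For monotone pointwise rules, the rate can be described for all alternatives at once. Call an associative $T$ \emph{nondegenerate} if there is some $p\in(0,1]$ whose $n$-fold combination with itself tends to zero exponentially fast. A monotone rule without this property has rate zero for every source whose plausibility at $\theta$ is bounded away from zero.

\begin{thm}
\label{thm:complete}
Let $T$ define a valid, monotone, associative and nondegenerate pointwise rule. Then there is a nonincreasing function $g:(0,1]\to[0,\infty)$ such that
\[ g\{T(p,q)\}=g(p)\,g(q)\quad\text{and}\quad\int_0^1g(p)\,dp\leq\tfrac12, \]
and such that, for every $(\prob,\qrob)$ and every source, the rate equals
\[ \bigl[\E_\qrob\log g\{\pl_X(\{\theta\})\}\bigr]^+. \]
Moreover, for each such source and each $\eta>0$, some additive rule and source achieve this rate to within $\eta$.
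\end{thm}

\begin{proof}
Work with levels $x=-\log p\in[0,\infty)$. Write $x\circ y$ for the induced operation and $x^{[n]}$ for its $n$-fold power. By Lemma~\ref{lem:basic}(b), $x\circ y\leq x+y$. Hence
\[ \rho(x)=\lim_nx^{[n]}/n=\inf_nx^{[n]}/n \]
exists. It is nondecreasing, with $0\leq\rho(x)\leq x$ and $\rho(x^{[n]})=n\rho(x)$. Also $\rho(x\circ y)=\rho(y\circ x)$, because $(x\circ y)^{[n+1]}\leq x+(y\circ x)^{[n]}+y$. By nondegeneracy, there is an $a$ with $\gamma=\rho(a)>0$.

\emph{Step 1: properties of $\rho$.} If $x\circ y\leq y\circ x$, then swapping adjacent letters shows that
\[ x^{[n]}\circ y^{[n]}\leq(x\circ y)^{[n]}\leq y^{[n]}\circ x^{[n]}. \]
Otherwise the reverse inequalities hold. The two extremes have the same value of $\rho$, so in either case
\begin{equation}
\label{eq:power}
n\rho(x\circ y)=\rho(x^{[n]}\circ y^{[n]}).
\end{equation}
The right-hand side is at most $x^{[n]}+y^{[n]}$, so $\rho(x\circ y)\leq\rho(x)+\rho(y)$.

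Fix $\eta>0$. For large $x$ and $k=\lfloor x/(\gamma+\eta)\rfloor$, we have $a^{[k]}\leq x$, and hence $\rho(x)\geq k\gamma$. Thus
\begin{equation}
\label{eq:asym}
\rho(x)/x\to1\quad\text{as }x\to\infty.
\end{equation}
Let $J=\{x:\rho(x)>0\}$. If $x,y\in J$ and $n$ is large, then in the same way $x^{[n]}\geq a^{[k]}$ and $y^{[n]}\geq a^{[k']}$, with $k=\lfloor n\rho(x)/(\gamma+\eta)\rfloor$ and $k'=\lfloor n\rho(y)/(\gamma+\eta)\rfloor$. By \eqref{eq:power}, $n\rho(x\circ y)\geq(k+k')\gamma$. Therefore
\begin{equation}
\label{eq:add}
\rho(x\circ y)=\rho(x)+\rho(y),\quad x,y\in J.
\end{equation}
Next suppose that $\rho(z)=\rho(z')>0$. For large $n$ and $m=\lceil\eta n\rceil$, we have $z^{[n]}\leq z'^{\,[n+m]}$. By \eqref{eq:power} and subadditivity of $\rho$, $n\rho(y\circ z)\leq n\rho(y\circ z')+m\rho(z')$ for every $y$. Letting $n\to\infty$ and $\eta\to0$, and using symmetry,
\begin{equation}
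\label{eq:swap}
\rho(y\circ z)=\rho(y\circ z').
\end{equation}

\emph{Step 2: a homomorphism.} If $y\circ w\notin J$ for all $w$, put $\tau(y)=-\infty$. Otherwise, by monotonicity, both $w$ and $y\circ w$ lie in $J$ for all large $w$, and we put
\[ \tau(y)=\rho(y\circ w)-\rho(w). \]
This does not depend on the choice of such a $w$. Indeed, for two choices $w$ and $w'$, \eqref{eq:add} and \eqref{eq:swap} give
\[ \rho(y\circ w)+\rho(w')=\rho(y\circ w\circ w')=\rho(y\circ w'\circ w)=\rho(y\circ w')+\rho(w). \]
The function $\tau$ is nondecreasing. It equals $\rho$ on $J$ by \eqref{eq:add}, and is at most zero off $J$ by subadditivity. So $\tau^+=\rho$.

Suppose $\tau(y)$ and $\tau(z)$ are finite. As $w\to\infty$, we have $z\circ w\geq\rho(z\circ w)=\tau(z)+\rho(w)\to\infty$. Hence $\rho(y\circ z\circ w)=\tau(y)+\tau(z)+\rho(w)$ for large $w$. If instead $\tau(y)$ or $\tau(z)$ is $-\infty$, then $\rho(y\circ z\circ w)=\rho(z\circ w\circ y)=0$ for all $w$. In all cases,
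\[ \tau(y\circ z)=\tau(y)+\tau(z). \]
Define $g(p)=\exp\{\tau(-\log p)\}$, which is nonincreasing and multiplicative. For any source,
\[ \rho\{\ell(G_n)\}=\Bigl[\sum_{i=1}^n\tau\{\ell(X_i)\}\Bigr]^+. \]
Since $\E_\qrob\tau^+\{\ell(X)\}\leq\E_\qrob\ell(X)<\infty$, the formula for the rate follows from the strong law and \eqref{eq:asym}.

\emph{Step 3: the integral of $g$.} Let $\prob$ be the standard exponential law, and consider the source whose level is the observation $x$ itself. For large $M$, put $I_M=\E_\prob\{e^{\tau(x)};x\leq M\}\in(0,\infty)$. Let $\qrob_0$ have density $I_M^{-1}e^{\tau(x)}1\{x\leq M\}$ with respect to $\prob$. The mean $m_0=\E_{\qrob_0}\tau$ is finite, and the divergence of $\qrob_0$ is $K_0=m_0-\log I_M$.

Choose $A>0$ with $m_0+A>0$. For $y>A$, let
\[ \qrob=(1-A/y)\,\qrob_0+(A/y)\,\prob(\,\cdot\mid x\geq y). \]
By convexity, its divergence is at most $K_0+A$. By Step 2, its rate is at least $(1-A/y)m_0+A\tau(y)/y$, which tends to $m_0+A>0$ as $y\to\infty$. Theorem~\ref{thm:one}(a) now gives $m_0+A\leq K_0+A-\log2$, that is, $I_M\leq1/2$. Letting $M\to\infty$ gives $\int_0^1g\leq1/2$.

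Finally, let $\xi=\tau(x)$ with $x$ standard exponential. Validity gives $x\circ x'\lest x$, so $\xi+\xi'=\tau(x\circ x')\lest\xi$. Also $\E e^\xi\leq1/2$, and $\xi$ is unbounded above. For a source with positive rate, the statistic $\sigma=\tau\{\ell(X)\}$ is $\qrob$-integrable and satisfies $\sigma\lest\xi$ under $\prob$. The last claim follows from Lemma~\ref{lem:additive}, and it is trivial when the rate is zero.
\end{proof}

\section{Remarks}
\label{S:remarks}

\subsection{On the conditions of Theorem~\ref{thm:one}}

The essential condition is that the rule preserves validity for \emph{all} independent valid inputs. Fisher's method shows what this excludes. The pairs $(-\sum_i\log p_i,\,n)$ combine by addition, which is commutative and associative. The resulting p-value is valid if the pairs really do arise from fixed numbers of independent p-variables, and it is consistent against arbitrarily small normal shifts. But validity of an input's belief function says nothing about how its count was chosen. By Theorem~\ref{thm:one}, this rule is not valid in the sense of Section~\ref{SS:rules}. Additional bookkeeping can remove the loss only if it comes with a guarantee beyond \eqref{eq:valid}.

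Small violations of validity do not remove the loss. Suppose that, for valid inputs, the output satisfies \eqref{eq:valid} with $\omega\alpha$ on the right-hand side, where $1\leq\omega<2$. Then $\omega^{-1}(\nu\otimes\nu')$ is subvalid whenever $\nu$ and $\nu'$ are. Lemma~\ref{lem:basic}(b) acquires an extra term $\log\omega$, and the factor 2 in Lemma~\ref{lem:double} becomes $2/\omega$. The same proof gives Theorem~\ref{thm:one} with $\log(2/\omega)$ in place of $\log2$.

Commutativity and associativity were used only to identify the law of $H_n$ with that of $G_n$. For an arbitrary valid rule, the conclusions hold for the chain \eqref{eq:chain}. The rule $T_1$ in \eqref{eq:rules} escapes the loss because it is told which argument holds the accumulated evidence.

\subsection{On connections to e-values and convolution tails}
\label{SS:connections}

An e-value is a nonnegative statistic with null mean at most one. A nonincreasing function with integral at most one converts p-variables to e-values \citep{vovk2021}, and independent e-values can be multiplied without loss. Theorem~\ref{thm:complete} shows that, among the rules it covers, multiplication of e-values is the only mechanism by which evidence grows exponentially. It also shows that each e-value must have mean at most one half. The extraction of the homomorphism $\tau$ is in the spirit of the classical theory of totally ordered semigroups \citep{fuchs1963}.

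For additive rules, validity amounts to $\zeta+\zeta'\lest\zeta$, and the factor two has a familiar source. A sum can be large because either summand is large, so the tail of $\zeta+\zeta'$ is typically $2\,\E e^\zeta$ times that of $\zeta$ when the latter is of order $e^{-t}$ up to an integrable polynomial factor. Precise statements are in \citet{chover1973} and \citet{foss2007}, and the tail $h$ in Theorem~\ref{thm:construct}(d) is a standard example from that theory. Theorem~\ref{thm:one} shows that the factor persists with no additive structure at all.

\subsection{On implications for the IM framework}

Conditional IMs \citep{imcond} combine information at the level of the association, before any belief function is formed. Theorem~\ref{thm:one} gives a reason for proceeding in this order. A valid belief function is an adequate report of one study. But validity alone does not support a lossless commutative or associative rule for pooling reports. Such pooling needs something more, for instance the sampling model, a trusted count of the studies, or a stronger form of calibration.

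\section{Examples}
\label{S:examples}

\subsection{Normal mean}

Suppose that each study reports a normal estimate of $\theta$ with known standard error, and that the false value is $\delta$ standard errors from the truth. Then $\Lambda\sim\nm(\delta^2/2,\delta^2)$ under $\qrob$, and $K=\delta^2/2$. So $K<\log2$ exactly when
\[ \delta<(2\log2)^{1/2}\approx1.177. \]
These are the studies in which a one-sided 5\% test has power below about 32\%. Take any valid commutative or associative rule, any source, and any $\beta>0$. By Theorem~\ref{thm:one}(c), there is an $\alpha>0$ such that, for every $n$, the combined $100(1-\alpha)$\% plausibility region contains the false value with probability at least $1-\beta$.

The threshold is exact for commutative rules. For $\delta>1.177\ldots$, the rule $T_2$ in \eqref{eq:rules} has positive rate when applied to the one-sided p-values, with
\[ f(p)=\exp\{\delta\,\Phi^{-1}(1-p)-\delta^2/2\}, \]
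where $\Phi$ is the standard normal distribution function. No randomization is needed here. For associative rules, Theorems~\ref{thm:construct} and~\ref{thm:one} place the threshold between $(2\log2)^{1/2}$ and $(2\log4)^{1/2}\approx1.665$. Since $\E_\qrob|\Lambda-K|=O(\delta)$, Theorem~\ref{thm:two} shows that the best associative rate is $\delta^2/2-\log4+o(1)$ as $\delta\to\infty$.

\subsection{A classical rule applied recursively}

Stouffer's rule for two p-values replaces their normal scores $z$ and $z'$ by $(z+z')/\sqrt2$. It is commutative and valid, and it maps independent uniform variables to an exactly uniform one. Apply it recursively to scores distributed as $\nm(\delta,1)$. The combined score always has variance one, and its mean converges to $(1+\sqrt2)\delta$. The rule is therefore inconsistent for every $\delta$, even though it is exact at every step. One might hope to repair this by a better symmetric formula. The rule $T_2$ does so for a given $\delta$ above the threshold, and Theorem~\ref{thm:one} shows that nothing does so below it.

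\section{Discussion}
\label{S:discuss}

Valid belief functions represent confidence and can be marginalized freely. The results here determine how far the other half of the Dempster--Shafer calculus can be recovered. Valid rules that are both commutative and associative exist, and they can accumulate strong evidence at an exponential rate. But a valid rule with either property loses at least one bit from each of a sequence of iid studies, so it cannot accumulate evidence weaker than that.

Two questions remain. First, for a fixed pair $(\prob,\qrob)$, I have located the best associative rate only to within one bit. Theorem~\ref{thm:complete} and Lemma~\ref{lem:additive} reduce the monotone pointwise case to an optimization over laws satisfying \eqref{eq:self}, but I do not know whether general rules can do better. Second, the lossless rule $T_1$ is tuned to one alternative. It would be interesting to know how much a single valid updating rule, with no symmetry requirement, must lose when it has to work against many alternatives at once.

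\end{document}
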